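\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\vol}{vol}

\title{The Minimax Regret of Online Stochastic Optimization\\ under General Non-stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

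\begin{abstract}
We study online stochastic optimization with $m$ budget constraints over $T$ periods. Requests come from unknown, time-varying distributions that lie in a known uncertainty set, and historical observations may be available. Earlier regret bounds treat particular sets, such as Wasserstein balls, and become linear in $T$ under a trend or a systematically biased forecast. We determine the minimax regret of \emph{every} uncertainty set that is closed under mixing and relabeling of requests. It is governed by an explicit \emph{exposure index} $\cE$: for fixed $m$, the minimax regret lies between $\Omega(\cE)$ and $O(\cE\log^3(eT/\cE))$. Sublinear regret is therefore attainable if and only if $\cE=o(T)$. Up to logarithmic factors, the optimal regret is $T^{2d/(2d+1)}$ under an unknown polynomial trend of degree $d\ge1$, $T^{2/3}$ when last season's data carry an unknown constant bias, and $\sqrt T+\tau$ under seasonality of period $\tau$. For classes of smooth drift defined by bounds on all derivatives, sublinear regret is attainable exactly when the class is quasi-analytic.
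\end{abstract}

\section{Introduction}

A decision maker holds $m$ budgets and serves $T$ requests in sequence. Each request reveals a reward function and a consumption function, and an action must be chosen at once. Regret is measured against the best allocation in hindsight. The model contains online linear programming and quantity-based network revenue management.

If the request distributions may change arbitrarily, regret is linear in $T$. \citet{JLZ} restrict them to a Wasserstein ball of total radius $W$, centered at a prior estimate or at a stationary sequence. They show that the optimal regret is of order $\sqrt T+W$. This settles when sublinear regret is possible for those two families of sets.

Many common forms of non-stationarity are far from both centers. Demand may follow a linear trend, or this season may differ from the last by a constant shift. In either case $W$ is of order $T$ and the bound says nothing, although the environment has a simple structure. We ask the general question: given an uncertainty set, what is the best possible regret?

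\subsection{Main Results and Contributions}

We answer this question for all \emph{admissible} uncertainty sets. These are the sets that are closed under two operations: mixing two request streams, and relabeling requests by a rule that does not depend on time.

Two features of such a set determine its regret. The first is how well total demand can be predicted before period $n$. We measure the unavoidable error by a number $\omega(n)$. The second is how much of a demand segment of total size $\omega(n)$ can arrive by period $n$. The right treatment of so small a segment is still unknown at that time, so its early arrivals are exposed to irreversible mistakes. The exposure index $\cE$ is the largest such early mass over all $n$. Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the minimax regret satisfies
\begin{equation}\label{eq:main}
C^{-1}\,\cE\ \le\ \Reg^*(\Xi)\ \le\ C\,q\,m^4\,\cE\,\log^3(eT/\cE).
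\end{equation}
Here $C$ is an absolute constant and $q$ bounds the reward per unit of consumption. The logarithm involves $T/\cE$ and not $T$, so \eqref{eq:main} gives an exact criterion for sublinear regret. The bounds do not depend on the number of request types or on the dimension of the actions.

The index is defined without reference to policies or budgets, and it is easy to evaluate. Table~\ref{tab:rates} lists the results. The first two rows recover the order obtained by \citet{JLZ}. In each of the other rows, their Wasserstein budget can be linear in $T$.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Uncertainty set & Order of $\cE$\\
\midrule
Within distance $W$ of stationary & $\sqrt T+W$\\
One past season, within distance $W$ & $\sqrt T+W$\\
Within distance $W$ of a trend of degree $d\ge1$ & $T^{2d/(2d+1)}+W^{1/(d+1)}T^{d/(d+1)}$\\
One past season, with a bias of degree $d\ge0$ & $T^{(2d+2)/(2d+3)}$\\
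Periodic with period $\tau$ & $\sqrt T+\tau$\\
Analytic drift & $T\exp(-\Theta(\sqrt{\log T}))$\\
Drift with $j$-th derivative at most $M_j$ & $o(T)$ if and only if $\sum_j M_j/M_{j+1}=\infty$\\
\bottomrule
\end{tabular}
\caption{The exposure index, which gives the minimax regret through \eqref{eq:main}.}\label{tab:rates}
\end{table}

The upper bound separates forecasting from allocation. The policy issues $O(\log(eT/\cE))$ forecasts of the dual function, each a weighted sum over past requests. It passes them to a pricing rule that does not depend on the uncertainty set. Each early forecast is scaled down by a small factor, and its error enters the regret only after multiplication by that factor. The regret can thus be far below the error of the forecasts on which the policy acts.

\subsection{Other Related Literature}

Besides \citet{JLZ}, the closest work is \citet{BLM}, who analyze dual mirror descent under corrupted, ergodic and periodic inputs. Their bound for period $\tau$ is $O(\sqrt{\tau T})$, in a model that also allows dependence within a cycle. \citet{BGZ} introduced variation budgets for unconstrained problems.

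Another line of work assumes one historical sample per period. \citet{BKMSW} obtain regret $\tilde O(\sqrt T+W)$ for one resource under a Wasserstein shift. \citet{GSW} and \citet{FSW} give near-optimal competitive ratios for many resources. \citet{FJW} and \citet{XSGYJ} obtain polylogarithmic regret under further structure. Our bounds are worst-case over rewards and do not capture such gains. \citet{CCG} allow arbitrary correlation, but assume a simulator and compare with the best online policy. To our knowledge, no earlier work characterizes the regret of a general uncertainty set.

Several ingredients are classical. The quantity $\omega(n)$ is a modulus of continuity in the sense of \citet{DL}, and the near-optimality of linear estimators over convex classes is due to \citet{Donoho}. The lower bound combines Le Cam's two-point method with a three-valued instance of the kind used by \citet{AG}. The pricing rule uses randomized smoothing, as in \citet{FKM}, and measures progress by volume, as cutting-plane methods do.

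\section{Problem Formulation}

Given budgets $\bm c\in[0,T]^m$ and requests $\theta_1,\dots,\theta_T$, the offline optimum is
\[
R_T^*=\max\Big\{\sum_{t=1}^T f(\bm x_t;\theta_t)\ :\ \sum_{t=1}^T\bm g(\bm x_t;\theta_t)\le\bm c,\quad \bm x_t\in\mathcal X\Big\},
\]
where $\mathcal X$ is a compact convex subset of a Euclidean space. There are also $N\ge0$ historical periods, in which requests are observed and no action is taken. Write $\cI=\{1-N,\dots,T\}$. A policy chooses $\bm x_t$ from $(\theta_s)_{s\le t}$, possibly at random, and must always respect the budgets. Its total reward is $R_T(\pi)$.

\subsection{Probability Space and Assumptions}

We use the metric of \citet{JLZ} on the set $\Theta$ of requests, which we take to be separable:
\[
\rho(\theta,\theta')=\sup_{\bm x\in\mathcal X}\big\|(f,\bm g)(\bm x;\theta)-(f,\bm g)(\bm x;\theta')\big\|_\infty .
\]
Let $\cW$ be the associated Wasserstein distance of order one. An \emph{environment} is a sequence $\cP=(\cP_t)_{t\in\cI}$ of distributions on $\Theta$, and the requests $\theta_t\sim\cP_t$ are independent. We write $\cP_t\varphi=\int\varphi\,d\cP_t$.

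\begin{assumption}\label{as}
There is $q\ge1$ such that, for all $\bm x$ and $\theta$:
\begin{itemize}
\item[(a)] $|f(\bm x;\theta)|\le1$ and $\bm g(\bm x;\theta)\in[0,1]^m$. The action $\bm0\in\mathcal X$ has zero reward and consumption.
\item[(b)] $f(\bm x;\theta)\le q\,g_i(\bm x;\theta)$ whenever $g_i(\bm x;\theta)>0$.
\item[(c)] In $\bm x$, the function $f$ is continuous and concave, and each $g_i$ is continuous and convex.
\item[(d)] The first coordinate $x_1$ ranges over $[0,1]$. The set $\Theta$ contains three \emph{basic requests} $\mathsf e_0,\mathsf e_{1/2},\mathsf e_1$, where $\mathsf e_r$ has reward $rx_1$ and consumption $(x_1,0,\dots,0)$.
\end{itemize}
\end{assumption}

Parts (a)--(c) follow \citet{JLZ}. Part (d) says that the model contains the multi-secretary problem with three values. Assumption~\ref{as} holds throughout, and we set $G=qm+2$.

\subsection{Uncertainty Sets and Examples}\label{sec:examples}

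A \emph{test} is a $1$-Lipschitz function $\varphi:\Theta\to[0,1]$. It describes a segment of demand, whose arrival rate in period $t$ is $\cP_t\varphi$.

\begin{definition}
A nonempty set $\Xi$ of environments is \emph{admissible} if it has the following two properties.
\begin{itemize}
\item[(i)] \emph{Mixing.} If $\cP,\cP'\in\Xi$ and $\alpha\in[0,1]$, then $(\alpha\cP_t+(1-\alpha)\cP'_t)_t\in\Xi$.
\item[(ii)] \emph{Relabeling.} Let $\cP\in\Xi$, let $\varphi$ be a test and let $r\in\{1/2,1\}$. Then $\Xi$ contains the environment whose request in period $t$ is $\mathsf e_r$ with probability $\cP_t\varphi$, and $\mathsf e_0$ otherwise.
\end{itemize}
\end{definition}

Property (ii) expresses that $\Xi$ restricts how demand changes over time, and leaves open what the demand is worth. In the examples below, $0\le W\le T$ and $1\le\tau\le T$. A sequence of signed measures has \emph{degree $d$} if the mass of every event is a polynomial in $t$ of degree at most $d$.

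\medskip\noindent\textbf{Trend, $\Xi_{\rm tr}(d,W)$.} Here $N=0$, and $\sum_t\cW(\cP_t,\cQ_t)\le W$ for some unknown environment $\cQ$ of degree $d$. Up to a factor of two in $W$, the case $d=0$ is the uninformative setting of \citet{JLZ}.

\medskip\noindent\textbf{Past season, $\Xi_{\rm past}(W)$.} Here $N=T$ and $\sum_{t=1}^T\cW(\cP_t,\cP_{t-T})\le W$. The setting with a known prior estimate reduces to this one by drawing the history from the prior.

\medskip\noindent\textbf{Biased past season, $\Xi_{\rm bias}(d)$.} Here $N=T$ and $(\cP_t-\cP_{t-T})_{t=1}^T$ has degree $d$. The variation within a season is otherwise arbitrary.

\medskip\noindent\textbf{Periodic demand, $\Xi_{\rm per}(\tau)$.} Here $N=0$ and $\cP_{t+\tau}=\cP_t$.

\medskip\noindent\textbf{Smooth drift, $\Xi_{\cK}$.} Here $N=0$, and $\cK\subset C[0,1]$ is compact, convex and symmetric about $0$. For each test $\varphi$ there are $k\in\cK$ and $b\in\mathbb R$ with $\cP_t\varphi=b+k(t/T)$ for all $t$.

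\medskip
All five sets are admissible. Mixing preserves linear constraints, and $\cW$ is jointly convex. Relabeling applies one affine map in every period and does not increase $\cW$. For $\Xi_\cK$, both operations keep $k$ in $\cK$ by convexity and symmetry.

\subsection{Performance Measure}

The minimax regret of $\Xi$ is
\[
\Reg^*(\Xi)=\sup_{\bm c}\ \inf_\pi\ \sup_{\cP\in\Xi}\ \E\big[R_T^*-R_T(\pi)\big].
\]
The policy knows $\bm c$ and $\Xi$. The letter $C$ denotes absolute constants. All proofs are in the appendix.

\section{Given Forecasts and Level-Set Pricing}\label{sec:alg}

We first build the allocation rule, treating the forecasts as inputs. The results of this section hold for every sequence of requests.

\subsection{Dual Problem and Losses}

Let $\cB=[0,q]^m$. For a price vector $\bm p\in\cB$, define
\[
h(\bm p;\theta)=\max_{\bm x\in\mathcal X}\{f(\bm x;\theta)-\bm p^\top\bm g(\bm x;\theta)\},\qquad
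H(\bm p)=\sum_{t=1}^Th(\bm p;\theta_t),\qquad L(\bm p)=\bm c^\top\bm p+H(\bm p).
\]
Let $\bm x(\bm p;\theta)$ be a measurable maximizer, and write $h_t=h(\cdot\,;\theta_t)$. The function $h$ takes values in $[0,1]$. It is convex and $1$-Lipschitz in $\bm p$ for the $\ell_1$ norm, and $G$-Lipschitz in $\theta$.

Our policies select a \emph{virtual action} $\tilde{\bm x}_t$. They play it if the remaining budgets allow, and play $\bm0$ otherwise. The \emph{loss} of the virtual action at price $\bm p$ is
\[
\ell_t(\bm p)=h_t(\bm p)-f(\tilde{\bm x}_t;\theta_t)+\bm p^\top\bm g(\tilde{\bm x}_t;\theta_t)\in[0,G].
\]
Minima and sup norms of functions of $\bm p$ are taken over $\cB$.

\begin{lemma}\label{lem:dual}
$R_T^*-R_T(\pi)\le\min L-\min\big(L-\sum_{t=1}^T\ell_t\big)+qm$.
\end{lemma}

Thus $L(\bm p)-\min L$ is an allowance for the total loss at price $\bm p$. Regret is small if no allowance is exceeded by much.

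\subsection{Main Algorithm and Regret Analysis}

Algorithm~\ref{alg:lsp} serves a block of consecutive periods. It receives a continuous target $\Psi$ with $\max\Psi-\min\Psi\le2GT$, and tries to keep its losses below $\Psi-\min\Psi$. It also receives a tolerance $\Gamma\ge G$, which fixes the parameters
\[
M=1+\lceil m\log_2(1+2GT/\Gamma)\rceil,\qquad\eta=\frac1{2M}.
\]
We write $\co\Psi$ for the largest convex function below $\Psi$ on $\cB$.

\begin{algorithm}[ht]
\caption{Level-Set Pricing, $\mathrm{LSP}(I,\Psi,\Gamma)$}\label{alg:lsp}
\begin{algorithmic}[1]
\State Let $n$ be the first period of $I$. Set $\Psi_{n-1}=\Psi$ and $\beta=\min\Psi+\Gamma$.
\For{$t\in I$}
\State Let $S_{t-1}=\{\bm p\in\cB:\co\Psi_{t-1}(\bm p)\le\beta\}$.
\If{$t=n$ or $\vol S_{t-1}>2\vol S$} \Comment{a new phase begins}
\State Set $S=S_{t-1}$, and let $\bm Z$ be uniform on $S$.
\State Choose $\bm p^\circ\in\arg\min_{\bm p\in\cB}\E_{\bm Z}\big[\co\Psi_{t-1}((1-\eta)\bm p+\eta\bm Z)\big]$.
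\EndIf
\State Observe $\theta_t$ and select $\tilde{\bm x}_t=\E_{\bm Z}\big[\bm x((1-\eta)\bm p^\circ+\eta\bm Z;\theta_t)\big]$.
\State Set $\Psi_t=\Psi_{t-1}-\ell_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

The set $S_t$ contains the prices whose allowance is nearly used up. It only grows, so there are few phases. Within a phase, spreading the price over a small copy of $S$ protects these prices against errors in the target.

\begin{lemma}\label{lem:lsp}
Suppose that $\Psi-\sum_{t\in I}h_t$ is within $\varepsilon$ of a convex function in sup norm. Then Algorithm~\ref{alg:lsp}, which does not know $\varepsilon$, ensures
\[
\sum_{t\in I}\ell_t(\bm p)\le\Psi(\bm p)-\min\Psi+60\,mM^2(\Gamma+\varepsilon)\qquad\text{for all }\bm p\in\cB .
\]
\end{lemma}

The target need not predict the requests of the block. It only needs at least as much curvature as they have. A small multiple of a forecast for the whole horizon can therefore serve as the target for a short block. Algorithm~\ref{alg:fp} uses this observation.

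\begin{algorithm}[ht]
\caption{Forecast and Price}\label{alg:fp}
\begin{algorithmic}[1]
\State Input: a tolerance $\Gamma\ge G$; consecutive blocks $I_1,\dots,I_J$ that partition $\{1,\dots,T\}$, with first periods $n_j$; shares $\lambda_j\ge0$ with $\sum_{j<J}\lambda_j\le1$ and $\lambda_J=1$.
\For{$j=1,\dots,J$}
\State Receive a continuous forecast $\hat H_j:\cB\to[0,T]$. Set $\hat L_j(\bm p)=\bm c^\top\bm p+\hat H_j(\bm p)$.
\State If $j<J$, run $\mathrm{LSP}(I_j,\lambda_j\hat L_j,\Gamma)$. If $j=J$, run $\mathrm{LSP}(I_J,\hat L_J-\sum_{t=1}^{n_J-1}\ell_t,\Gamma)$.
\EndFor
\end{algorithmic}
\end{algorithm}

For a finitely supported distribution $w$ on $\cB$ with mean $\bar{\bm p}$, define the Jensen gap
\[
\Delta_w(\theta)=\E_{\bm p\sim w}\,h(\bm p;\theta)-h(\bar{\bm p};\theta)\in[0,1].
\]
It is $2G$-Lipschitz in $\theta$. The \emph{forecast error} and the \emph{excess} of block $j$ are
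\[
\epsilon_j=\|\hat H_j-H\|_\infty,\qquad
\delta_j=\sup_w\Big\{\sum_{t\in I_j}\Delta_w(\theta_t)-\lambda_j\sum_{t=1}^T\Delta_w(\theta_t)\Big\}\ge0 .
\]
The excess measures how far the block exceeds its share of the requests whose treatment depends on the price. Note that $\delta_J=0$.

\begin{theorem}\label{thm:path}
For every sequence of requests, Algorithm~\ref{alg:fp} satisfies
\[
R_T^*-R_T(\pi)\le63\,mM^2\sum_{j=1}^J(\Gamma+\lambda_j\epsilon_j+\delta_j).
\]
For any $j<J$, the $j$-th summand may be replaced by $G|I_j|$.
\end{theorem}

\section{General Non-stationary Environment: Exposure Index and Analysis}\label{sec:main}

\subsection{The Exposure Index}

Fix an admissible set $\Xi$. Its \emph{profiles} are the arrival patterns that a segment can have:
\[
\cV=\{(\cP_t\varphi)_{t\in\cI}\ :\ \cP\in\Xi,\ \varphi\text{ a test}\}\subseteq[0,1]^{\cI}.
\]
This set contains all constant vectors in $[0,1]^\cI$. It is also convex. Indeed, relabeling turns two profiles into environments on $\{\mathsf e_0,\mathsf e_1\}$, and we may mix these and apply the test $\min\{1,\rho(\cdot,\mathsf e_0)\}$.

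\begin{definition}
For $1\le n\le T$, the \emph{forecast modulus} is
\[
\omega(n)=\sqrt T+\sup\Big\{\sum_{t=1}^Tu_t\ :\ \bm u\in\cV-\cV,\ \sum_{t\in\cI,\,t<n}u_t^2\le1\Big\}.
\]
The \emph{exposure index} of $\Xi$ is
\[
\cE=\max_{1\le n\le T}\ \sup\Big\{\sum_{t=1}^nv_t\ :\ \bm v\in\cV,\ \sum_{t=1}^Tv_t\le\omega(n)\Big\}.
\]
\end{definition}

The modulus is the sampling noise $\sqrt T$ plus the largest gap in total demand between two profiles that are hard to distinguish before period $n$. It is nonincreasing, with $\omega(1)\le2T$ and $\omega(T)\le3\sqrt T$. Using constant profiles on the left, and the constraints on $\bm v$ on the right, we get
\begin{equation}\label{eq:sandwich}
\max_n\ \frac nT\min\{T,\omega(n)\}\ \le\ \cE\ \le\ \max_n\ \min\{n,\omega(n)\}.
\end{equation}
In particular $\sqrt T\le\cE\le T$. Neither side of \eqref{eq:sandwich} gives the right order in general. Stationary demand and $\Xi_{\rm bias}(0)$ both have $\omega(n)\asymp T/\sqrt n$, but their indices have orders $\sqrt T$ and $T^{2/3}$. Predictability alone therefore does not determine regret.

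\begin{theorem}\label{thm:lower}
There are absolute constants $C$ and $T_0$ such that $\Reg^*(\Xi)\ge\cE/C$ for every admissible $\Xi$ with $T\ge T_0$. The bound uses one resource, with a budget in $[T/4,T/2]$.
\end{theorem}

\subsection{Algorithm and Regret Analysis}

The forecast modulus is attained, up to a constant, by weighted sums.

\begin{lemma}\label{lem:weights}
For each $n$ there are weights $\bm a=(a_t)_{t\in\cI,\,t<n}$ such that $\|\bm a\|_2\le\omega(n)$ and
\[
\Big|\sum_{t<n}a_tv_t-\sum_{t=1}^Tv_t\Big|\le\omega(n)\qquad\text{for all }\bm v\in\cV .
\]
\end{lemma}

We run Algorithm~\ref{alg:fp} with $\Gamma=G\cE$ and the following blocks. Start from $n_1=1$. If $\omega(n_j)\le4\cE$, then block $j$ is the last. Otherwise, set
\begin{equation}\label{eq:schedule}
\lambda_j=\frac{2\cE}{\omega(n_j)},\qquad n_{j+1}=\min\big\{n:\omega(n)\le\max\{\omega(n_j)/2,\,4\cE\}\big\}.
\end{equation}
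The forecast $\hat H_j$ is $\sum_{t<n_j}a_th_t$ truncated to $[0,T]$, where $\bm a$ is given by Lemma~\ref{lem:weights} for $n=n_j$.

\begin{theorem}\label{thm:upper}
For every admissible $\Xi$, every $\bm c$ and every $\cP\in\Xi$, this policy satisfies
\[
\E[R_T^*-R_T(\pi)]\le C\,q\,m^4\,\cE\,\log^3(eT/\cE).
\]
\end{theorem}

Since $x\log^3(e/x)\to0$ as $x\to0$, the two theorems give the following criterion.

\begin{corollary}\label{cor}
Fix $m$ and $q$, and let $\Xi_T$ be admissible for each $T$. Then $\Reg^*(\Xi_T)=o(T)$ if and only if $\cE(\Xi_T)=o(T)$.
\end{corollary}

\section{Trends, Seasons and Smooth Drift}\label{sec:rates}

We now evaluate the index for the sets of Section~\ref{sec:examples}.

\begin{theorem}\label{thm:rates}
For every $d\ge0$, with constants that depend only on $d$,
\begin{align*}
\cE(\Xi_{\rm tr}(d,W))&\asymp\sqrt T+T^{\frac{2d}{2d+1}}+W^{\frac1{d+1}}T^{\frac d{d+1}},
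&\cE(\Xi_{\rm past}(W))&\asymp\sqrt T+W,\\
\cE(\Xi_{\rm bias}(d))&\asymp T^{\frac{2d+2}{2d+3}},
&\cE(\Xi_{\rm per}(\tau))&\asymp\sqrt T+\tau .
\end{align*}
\end{theorem}

A Wasserstein error is thus not always paid for additively. Around a linear trend it costs $\sqrt{WT}$, because errors in early periods are magnified by extrapolation.

For smooth drift, what matters is whether the start of the horizon determines the total.

\begin{theorem}\label{thm:smooth}
Fix $m$, $q$ and $\cK$, and let $T\to\infty$.
\begin{itemize}
\item[(a)] Suppose that $\int_0^1k=k(0)$ for every $k\in\cK$ that is constant on some interval $[0,\alpha]$ with $\alpha>0$. Then $\Reg^*(\Xi_\cK)=o(T)$. Otherwise $\Reg^*(\Xi_\cK)=\Theta(T)$.
\item[(b)] Let $\cK=\{k\in C^\infty[0,1]:\|k^{(j)}\|_\infty\le M_j\text{ for all }j\ge0\}$, where $(M_j)$ is positive and log-convex. Then $\Reg^*(\Xi_\cK)=o(T)$ if and only if $\sum_jM_j/M_{j+1}=\infty$.
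\item[(c)] Let $\cK$ consist of the real functions that extend analytically to $\{|z|<3\}$ with modulus at most $1$. Then $\cE$ and $\Reg^*(\Xi_\cK)$ are both $T\exp(-\Theta(\sqrt{\log T}))$.
\end{itemize}
\end{theorem}

In particular, positive bounds on finitely many derivatives never suffice for sublinear regret.

\section{Extensions and Discussions}\label{sec:ext}

\subsection{Unknown Wasserstein Budget}

The policy of Theorem~\ref{thm:upper} is tuned to $\Xi$, whereas the algorithms of \citet{JLZ} do not need to know $W$. We can keep this feature in both of their settings and extend it to trends.

\begin{proposition}\label{prop:adaptive}
Fix $d$, and consider either the family $\Xi_{\rm tr}(d,W)$ or the family $\Xi_{\rm past}(W)$. For $T\ge2$, a single policy has regret $O(qm^4\cE\log^3T)$ simultaneously for all $W\in[0,T]$, where $\cE$ is the index of the set with that $W$. The constant depends only on $d$.
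\end{proposition}

\subsection{Dependent Requests}

The proof of Theorem~\ref{thm:upper} uses independence only through Hoeffding's inequality, in Lemma~\ref{lem:noise}. Suppose instead that $\cP_t$ is the conditional law of $\theta_t$ given the past, and that $(\cP_t)_t\in\Xi$ almost surely. Azuma's inequality then gives the same bound.

\subsection{What Remains Open}

The two sides of \eqref{eq:main} differ by a factor of order $qm^4\log^3(eT/\cE)$, and we do not know how much of it is necessary. The result concerns information and not running time: Algorithm~\ref{alg:lsp} uses convex envelopes and volumes in $\mathbb R^m$, and we claim no efficient implementation for large $m$. Finally, for a set that is not admissible, Theorem~\ref{thm:upper} applies to any admissible superset, but the resulting bound may be loose.

\appendix

\section{Proofs of Section \ref{sec:alg}}

\subsection{Proof of Lemma \ref{lem:dual}}

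Weak duality gives $R_T^*\le\min L$. We compare real and virtual rewards as in \citet{JLZ}. Suppose that resource $i$ blocks $\tilde{\bm x}_t$. Then $g_i(\tilde{\bm x}_t;\theta_t)>0$, so the lost reward is at most $q\,g_i(\tilde{\bm x}_t;\theta_t)$. Moreover, the virtual consumption of resource $i$ through period $t$ exceeds $c_i$. Summing over such periods,
\[
R_T(\pi)\ge\sum_tf(\tilde{\bm x}_t;\theta_t)-q\sum_i\Big(\sum_tg_i(\tilde{\bm x}_t;\theta_t)-c_i\Big)^+-qm
=\min\Big(L-\sum_t\ell_t\Big)-qm .\qquad\qed
\]

\subsection{Proof of Lemma \ref{lem:lsp}}

We begin with a standard geometric fact.

\begin{lemma}\label{lem:geo}
Let $S\subseteq S'$ be convex bodies in $\mathbb R^m$, and let $\bm v=\bm b-\bm a$ with $\bm a,\bm b\in S'$. Then $\vol((S+s\bm v)\setminus S)\le sm\vol S'$ for all $s>0$.
\end{lemma}

\begin{proof}
Assume $\bm v\ne\bm0$. Let $\sigma$ be the $(m-1)$-dimensional volume of the projection of $S'$ along $\bm v$, with $\sigma=1$ if $m=1$. Integration over lines parallel to $\bm v$ gives
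\[
\vol((S+s\bm v)\setminus S)\le s\|\bm v\|_2\,\sigma,\qquad
\|\bm v\|_2\,\sigma=\lim_{r\downarrow0}r^{-1}\vol((S'+r\bm v)\setminus S').
\]
The set $(1-r)S'+r\bm b$ lies in both $S'$ and $S'+r\bm v$. The last volume is thus at most $(1-(1-r)^m)\vol S'\le rm\vol S'$.
\end{proof}

\noindent\textbf{Setup.} Let $\psi$ be the convex function in the hypothesis, and define
\[
\Phi_t=\psi+\sum_{s\in I}h_s-\sum_{s\in I,\,s\le t}\ell_s .
\]
Each $h_s-\ell_s$ is affine. So $\Phi_t$ equals $\psi+\sum_{s\in I,\,s>t}h_s$ plus an affine function, and it is convex. We have $\|\Psi_t-\Phi_t\|_\infty\le\varepsilon$. Since $\Phi_t-\varepsilon$ is a convex function below $\Psi_t$, also $\|\co\Psi_t-\Phi_t\|_\infty\le\varepsilon$. Put $D_t=\beta-\min\Psi_t$, so that $D_{n-1}=\Gamma$. It suffices to show that $D_t\le60mM^2(\Gamma+\varepsilon)$ at the end of the block.

\medskip\noindent\textbf{Number of phases.} Losses are nonnegative, so the sets $S_t$ increase. Each $S_t$ contains the minimizers of $\Psi_t$. By convexity, $S_{n-1}$ contains a copy of $\cB$ scaled by $\Gamma/(\Gamma+2GT)$ about a minimizer of $\Psi$. The volume more than doubles from one phase to the next, so there are at most $M$ phases.

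\medskip\noindent\textbf{One phase.} Consider a phase that begins in period $t_0+1$. Write $\Phi=\Phi_{t_0}$, $S=S_{t_0}$ and $\tilde{\bm p}=(1-\eta)\bm p^\circ+\eta\bm Z$. Expectations below are over $\bm Z$ only. Let $t\ge t_0$ be such that period $t+1$ belongs to the phase, so that $\vol S_t\le2\vol S$. Let $\bm p\in S_t$ minimize $\Psi_t$.

The point $\tilde{\bm p}$ has a density. Hence $\psi$ and all $h_s$ are almost surely differentiable at $\tilde{\bm p}$, with $\nabla h_s(\tilde{\bm p})=-\bm g(\bm x(\tilde{\bm p};\theta_s);\theta_s)$. By Assumption~\ref{as}(c) and Jensen's inequality, each period $s$ of the phase satisfies
\[
\ell_s(\bm p)\le\E\big[h_s(\bm p)-h_s(\tilde{\bm p})-\nabla h_s(\tilde{\bm p})^\top(\bm p-\tilde{\bm p})\big].
\]
We sum over $t_0<s\le t$ and use the convexity of $\Phi-\sum_{t_0<s\le t}h_s$. This gives
\begin{equation}\label{eq:tangent}
\Phi_t(\bm p)\ge\E\big[\Phi(\tilde{\bm p})+\nabla\Phi(\tilde{\bm p})^\top(\bm p-\bm p^\circ)-\nabla\Phi(\tilde{\bm p})^\top(\tilde{\bm p}-\bm p^\circ)\big].
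\end{equation}
The first term is at least $\min\Psi_{t_0}-\varepsilon$. For the third term, note that $\tilde{\bm p}-\bm p^\circ=\frac\eta{1-\eta}(\bm Z-\tilde{\bm p})$ and $\Phi(\bm Z)\le\beta+\varepsilon$. By convexity,
\begin{equation}\label{eq:third}
\nabla\Phi(\tilde{\bm p})^\top(\tilde{\bm p}-\bm p^\circ)\le\frac\eta{1-\eta}\big(\Phi(\bm Z)-\Phi(\tilde{\bm p})\big)\le2\eta(D_{t_0}+2\varepsilon).
\end{equation}

We turn to the second term. Any point of $S$ has objective value at most $\beta$ in the minimization that defines $\bm p^\circ$. So $\E\co\Psi_{t_0}(\tilde{\bm p})\le\beta$, and $\E\tilde{\bm p}\in S$ by Jensen's inequality. Therefore
\[
\bm v:=(1-\eta)(\bm p-\bm p^\circ)=\big[(1-\eta)\bm p+\eta\E\bm Z\big]-\E\tilde{\bm p}
\]
is a difference of two points of $S_t$. Let $r\in(0,1]$. By Lemma~\ref{lem:geo}, the laws of $\tilde{\bm p}$ and $\tilde{\bm p}+r\bm v$ are within $2mr/\eta$ in total variation. Comparing $\bm p^\circ$ with $\bm p^\circ+r(\bm p-\bm p^\circ)$ gives $\E\co\Psi_{t_0}(\tilde{\bm p}+r\bm v)\ge\E\co\Psi_{t_0}(\tilde{\bm p})$. As $\|\co\Psi_{t_0}-\Phi\|_\infty\le\varepsilon$, it follows that
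\[
\E\big[\Phi(\tilde{\bm p}+r\bm v)-\Phi(\tilde{\bm p})\big]\ge-4m\varepsilon r/\eta .
\]
Divide by $r$ and let $r\downarrow0$. The difference quotients of a convex function are monotone in $r$, so
\begin{equation}\label{eq:second}
\E\big[\nabla\Phi(\tilde{\bm p})^\top(\bm p-\bm p^\circ)\big]\ge-8m\varepsilon/\eta .
\end{equation}

Combining \eqref{eq:tangent}--\eqref{eq:second} with $\Psi_t(\bm p)\ge\Phi_t(\bm p)-\varepsilon$ yields
\[
D_t\le(1+2\eta)D_{t_0}+8m\varepsilon/\eta+4\varepsilon\le(1+1/M)D_{t_0}+20mM\varepsilon .
\]
The last period of the phase adds at most $G$.

\medskip\noindent\textbf{Conclusion.} After at most $M$ phases, $D_t\le e\big(\Gamma+M(20mM\varepsilon+G)\big)\le60mM^2(\Gamma+\varepsilon)$. \qed

\subsection{Proof of Theorem \ref{thm:path}}

Put $B_j=60mM^2(\Gamma+\lambda_j\epsilon_j+\delta_j)+2\lambda_j\epsilon_j$.

Let $j<J$ and $\chi=\lambda_jL-\sum_{t\in I_j}h_t$. By the definition of $\delta_j$, we have $\E_{\bm p\sim w}\,\chi(\bm p)\ge\chi(\bar{\bm p})-\delta_j$ for every $w$ with mean $\bar{\bm p}$. Hence $\chi-\delta_j\le\co\chi\le\chi$. Lemma~\ref{lem:lsp} therefore applies to the target $\lambda_j\hat L_j$ with $\varepsilon=\lambda_j\epsilon_j+\delta_j$, and gives
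\[
\sum_{t\in I_j}\ell_t\le\lambda_j(L-\min L)+B_j .
\]
This also holds with $G|I_j|$ in place of $B_j$, because $\ell_t\le G$. Let $\Lambda=\sum_{t=1}^{n_J-1}\ell_t$. Since $\sum_{j<J}\lambda_j\le1$,
\[
\min(L-\Lambda)\ge\min L-\sum_{j<J}B_j .
\]
For the last block, $L-\Lambda-\sum_{t\in I_J}h_t$ is affine. Lemma~\ref{lem:lsp} applies with $\varepsilon=\epsilon_J$, and gives
\[
\min\Big(L-\sum_{t=1}^T\ell_t\Big)\ge\min(L-\Lambda)-B_J .
\]
Every target oscillates by at most $(qm+1+G)T\le2GT$, as required. Lemma~\ref{lem:dual} and $qm\le\Gamma$ complete the proof. \qed

\section{Proofs of Section \ref{sec:main}}

\subsection{Proof of Theorem \ref{thm:lower}}

We use basic requests only, and write $c$ for the first budget. Let $Y$ and $K$ be the numbers of requests $\mathsf e_1$ and $\mathsf e_{1/2}$ in periods $1,\dots,T$. Let $Y_n$ and $K_n$ be the counts in periods $1,\dots,n$. Let $X\in[0,K_n]$ be the budget that the policy spends on requests $\mathsf e_{1/2}$ by period $n$.

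If $Y\ge c$, the offline optimum is $c$ and the policy earns at most $c-X/2$. If $Y+K\le c$, the offline optimum accepts every request of positive value. Regret is always nonnegative, and we obtain
\begin{equation}\label{eq:two}
R_T^*-R_T(\pi)\ge
\begin{cases}X/2&\text{if }Y\ge c,\\ (K_n-X)/2&\text{if }Y+K\le c.\end{cases}
\end{equation}
Let $C_0>4$ be a large absolute constant.

\medskip\noindent\textbf{Case I: $\cE\ge C_0\sqrt T$.} Choose $n$ and $\bm v\in\cV$ with $\sum_{t=1}^nv_t\ge\cE/2$ and $\sum_{t=1}^Tv_t\le\omega(n)$. Then $\omega(n)\ge\cE/2>2\sqrt T$. So there are $\bm u^+,\bm u^-\in\cV$ with
\[
\sum_{t<n}(u_t^+-u_t^-)^2\le1,\qquad A:=\sum_{t=1}^T(u_t^+-u_t^-)\ge\omega(n)/2 .
\]
Define two environments by
\[
\cP_t^\pm(\mathsf e_1)=\frac{1+u_t^\pm}4,\qquad\cP_t^\pm(\mathsf e_{1/2})=\frac{v_t}{32},
\]
with the remaining mass, at least $15/32$, on $\mathsf e_0$. Both are mixtures of relabeled environments, so both lie in $\Xi$. Take $c=\sum_{t=1}^T(2+u_t^++u_t^-)/8\in[T/4,T/2]$. Then
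\[
\E^+Y=c+A/8,\qquad\E^-(Y+K)\le c-A/16,\qquad\mu:=\E^\pm K_n\ge\cE/64 .
\]
The variances of $Y$ and $Y+K$ are at most $T/4$, and that of $K_n$ is at most $\mu$. Also $A\ge C_0\sqrt T/4$. For large $C_0$, Chebyshev's inequality bounds each of $\Pr^+(Y<c)$, $\Pr^-(Y+K>c)$ and $\Pr^-(K_n<\mu/2)$ by $1/18$.

In each period, the Kullback--Leibler divergence is at most the $\chi^2$ divergence. The divergence between the two laws of $(\theta_t)_{t\le n}$ is therefore at most
\[
\sum_{t\le n}\frac{(u_t^+-u_t^-)^2}{16}\Big(4+\frac{32}{15}\Big)\le\frac{23}{30}.
\]
By Pinsker's inequality, their total variation distance is below $2/3$. So $\Pr^+(X\ge\mu/4)+\Pr^-(X<\mu/4)\ge1/3$. By \eqref{eq:two}, the two expected regrets sum to at least $\frac\mu8(\frac13-\frac3{18})=\frac\mu{48}$. This is $\Omega(\cE)$.

\medskip\noindent\textbf{Case II: $\cE<C_0\sqrt T$.} This case is the known $\Omega(\sqrt T)$ bound of \citet{AG}, and we include the short argument. The stationary environment with $\cP_t(\mathsf e_1)=1/2$, $\cP_t(\mathsf e_{1/2})=1/\sqrt T$ and the remaining mass on $\mathsf e_0$ lies in $\Xi$. Take $c=T/2$ and $n=\lfloor T/2\rfloor$.

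For large $T$, with probability at least $1/2$, we have $|Y_n-n/2|\le\sqrt T$ and $\sqrt T/4\le K_n\le\sqrt T$. Condition on any such history. Each event in \eqref{eq:two} then requires a deviation of at most $3\sqrt T$ by a binomial variable of variance $\Theta(T)$. By the central limit theorem, each has probability at least an absolute constant. The expected regret is thus $\Omega(\sqrt T)=\Omega(\cE)$. \qed

\subsection{Proof of Lemma \ref{lem:weights}}

The set $\cV-\cV$ is convex, bounded and symmetric about $\bm0$. Let $\bm u$ belong to it, and put $s=(\sum_{t<n}u_t^2)^{1/2}$. The definition of $\omega(n)$, applied to $\bm u/\max\{1,s\}$, gives $\sum_{t=1}^Tu_t\le\omega(n)(1+s)$. Hence
\[
\sup_{\bm u\in\cV-\cV}\ \min_{\|\bm a\|_2\le\omega(n)}\Big\{\sum_{t=1}^Tu_t-\sum_{t<n}a_tu_t\Big\}\le\omega(n).
\]
By the minimax theorem on the closure of $\cV-\cV$, a single $\bm a$ works for all $\bm u$. Symmetry gives the two-sided bound. Finally, $\cV\subseteq\cV-\cV$ because $\bm0\in\cV$. \qed

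\subsection{Proof of Theorem \ref{thm:upper}}

For fixed weights $\bm b\in\mathbb R^\cI$, let $\nu(\bm b)=\sup_{\bm p}\big|\sum_tb_t\big(h_t(\bm p)-\cP_th(\bm p;\cdot)\big)\big|$.

\begin{lemma}\label{lem:noise}
$\E\,\nu(\bm b)\le CG\|\bm b\|_2$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, the sum has sub-Gaussian increments for a constant multiple of the metric $\|\bm b\|_2\min\{1,\|\bm p-\bm p'\|_1\}$. At $\bm p=\bm0$ its variance is at most $\|\bm b\|_2^2$. For $r\le1$, the box $\cB$ is covered by $(2qm/r)^m$ balls of $\ell_1$ radius $r$. Dudley's inequality bounds the expected supremum of the increments by a constant times the integral of the square root of the log covering number \citep[Section 8.1]{Ver}. Thus $\E\,\nu(\bm b)\le C\|\bm b\|_2\sqrt{m\log(2qm)}$, which implies the claim.
\end{proof}

\noindent\textbf{The schedule.} It is well defined because $\omega(T)\le3\sqrt T\le4\cE$. For $j<J$, the values $\omega(n_j)$ lie in $(4\cE,2T]$ and fall by at least half from one to the next. Hence $\sum_{j<J}\lambda_j\le1$ and $J=O(\log(eT/\cE))$. Also $M=O(m\log(eT/\cE))$.

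\medskip\noindent\textbf{Forecast errors.} For each $\bm p$, the function $h(\bm p;\cdot)/G$ is a test. Truncation to $[0,T]$ does not increase the error. Lemma~\ref{lem:weights} gives $\epsilon_j\le G\omega(n_j)+\nu(\bm b)$, where $\bm b=\bm a-\bm1_{\{1,\dots,T\}}$ has norm at most $2\omega(n_j)$. Since $\lambda_j\omega(n_j)\le4\cE$ for all $j\le J$, we get $\E[\lambda_j\epsilon_j]\le CG\cE$.

\medskip\noindent\textbf{Excesses.} Any $\bm v\in\cV$ can be scaled down within $\cV$ until $\sum_{t=1}^Tv_t\le\omega(n)$. The definition of $\cE$ therefore gives
\[
\sum_{t=1}^nv_t\le\cE+\frac{\cE}{\omega(n)}\sum_{t=1}^Tv_t\qquad\text{for all }\bm v\in\cV\text{ and all }n.
\]
Let $j<J$ and $n=n_{j+1}-1$. By \eqref{eq:schedule}, $\cE/\omega(n)\le\lambda_j$. For every $w$, the function $\Delta_w/(2G)$ is a test, so
\[
\sum_{t\in I_j}\cP_t\Delta_w-\lambda_j\sum_{t=1}^T\cP_t\Delta_w\le2G\cE .
\]
Now $\Delta_w$ is a combination of functions $h(\bm p;\cdot)$ whose coefficients have absolute sum at most $2$. Thus $\delta_j\le2G\cE+2\nu(\bm b)$ with $\bm b=\bm1_{I_j}-\lambda_j\bm1_{\{1,\dots,T\}}$. As $\|\bm b\|_2\le\sqrt T\le\cE$, we get $\E\delta_j\le CG\cE$.

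\medskip
Theorem~\ref{thm:path} now bounds the expected regret by $CmM^2JG\cE=O(qm^4\cE\log^3(eT/\cE))$. \qed

\section{Proofs of Section \ref{sec:rates}}

For lower bounds on $\cE$, we realize a vector $\bm v\in[0,1]^\cI$ by the environment on $\{\mathsf e_0,\mathsf e_1\}$ with $\cP_t(\mathsf e_1)=v_t$. The distance between two such distributions is the difference of their masses on $\mathsf e_1$. We call $\bm u$ \emph{feasible at $n$} if $\bm u\in\cV-\cV$ and $\sum_{t<n}u_t^2\le1$.

\subsection{Proof of Theorem \ref{thm:rates}}

There is $C_d\ge1$ such that, for every polynomial $\phi$ of degree at most $d$ and every $d+1\le k\le T$,
\begin{equation}\label{eq:poly}
\max_{1\le t\le T}|\phi(t)|\le C_d\Big(\frac Tk\Big)^d\,\frac1k\sum_{t=1}^k|\phi(t)| .
\end{equation}
To see this, write $\phi(t)=\phi_0(t/k)$. The average on the right is a norm of $\phi_0$, and it converges to the $L^1[0,1]$ norm as $k\to\infty$. These norms are thus uniformly equivalent to the sum of the absolute coefficients of $\phi_0$. Below, constants may depend on $d$. The term for $n$ in the definition of $\cE$ is at most $n$, so for upper bounds we may assume $n\ge d+2$.

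\medskip\noindent\textbf{Trend.} Each profile is within $W$, in $\ell_1$, of a polynomial with values in $[0,1]$ at $t=1,\dots,T$. Let $\bm u$ be feasible at $n$. It is within $2W$ of a polynomial $\phi$, and $\sum_{t<n}|\phi(t)|\le\sqrt n+2W$. So \eqref{eq:poly} gives $\omega(n)\lesssim(T/n)^{d+1}(\sqrt n+W)$. Using \eqref{eq:poly} with $k=T$, every profile satisfies $\sum_{t\le n}v_t\lesssim W+(n/T)\sum_{t\le T}v_t$. Hence
\begin{equation}\label{eq:trend}
\cE\lesssim\max_n\min\big\{n,\ (T/n)^d(\sqrt n+W)\big\}\lesssim\sqrt T+T^{\frac{2d}{2d+1}}+W^{\frac1{d+1}}T^{\frac d{d+1}} .
\end{equation}
Conversely, $u_t=(t/T)^d$ is feasible at $n=\lfloor T^{2d/(2d+1)}\rfloor$. Next take $n=\lceil\frac12(WT^d)^{1/(d+1)}\rceil$ with $W>0$. Then $\sum_{t<n}(t/T)^d\le W$, so $u_t=(t/T)^d\,\bm1\{t\ge n\}$ is feasible at $n$. In both cases $\omega(n)\gtrsim T$, and \eqref{eq:sandwich} gives $\cE\gtrsim n$.

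\medskip\noindent\textbf{Past season.} If $\bm u$ is feasible at $1$, then $\sum_{t=1}^Tu_t\le\sum_{t\le0}u_t+2W\le\sqrt T+2W$. So $\cE\le\omega(1)\le2\sqrt T+2W$. Conversely, let $n=\lfloor W/2\rfloor\ge1$. The indicator of $\{T-n+1,\dots,T\}$ is feasible at $n$, so $\omega(n)\ge n$. The indicator of $\{1,\dots,n\}$ is a profile, so $\cE\ge n$.

\medskip\noindent\textbf{Biased past season.} Let $\bm u$ be feasible at $n$. The polynomial $\phi(t)=u_t-u_{t-T}$ satisfies $\sum_{t=1}^{n-1}\phi(t)^2\le2$. By \eqref{eq:poly}, $\omega(n)\lesssim(T/n)^{d+1}\sqrt n$, and the upper bound follows from \eqref{eq:sandwich}.

Conversely, let $n=\lfloor T^{(2d+2)/(2d+3)}\rfloor$. Set $u_t=(n/T)(t/T)^d$ for $t\ge1$, and $u_t=0$ otherwise. This vector is feasible at $n$, so $\omega(n)\ge n/(d+1)$. Let $v_t=1/(d+1)$ in the first $n$ periods of each season, and $v_t=0$ elsewhere. This is a profile, and it gives $\cE\ge n/(d+1)$.

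\medskip\noindent\textbf{Periodic demand.} Terms with $n\le2\tau$ are at most $2\tau$. For $n>2\tau$, at least $n/(3\tau)$ full cycles precede period $n$. A feasible vector then has $\ell_1$ norm at most $\tau\sqrt{3/n}$ on each cycle, so $\omega(n)\lesssim T/\sqrt n$. Every profile satisfies $\sum_{t\le n}v_t\le4(n/T)\sum_{t\le T}v_t$. The term for $n$ is thus $O(\sqrt n)$.

Conversely, let $n=\lceil\tau/2\rceil$. The indicator of positions $n,\dots,\tau$ in each cycle is feasible at $n$. So $\omega(n)\ge T/4$, and \eqref{eq:sandwich} gives $\cE\ge\tau/8$. \qed

\subsection{Proof of Theorem \ref{thm:smooth}}

By \eqref{eq:sandwich} and the monotonicity of $\omega$, we have $\cE\le\max\{n,\omega(n)\}$ for every $n$.

\medskip\noindent(a) Suppose that the condition fails for some $k$ and $\alpha$. For a small fixed $s>0$, both vectors $\frac12\pm s(k(t/T)-k(0))$ are profiles. They agree before period $\lceil\alpha T\rceil$, and their totals differ by $\Omega(T)$. So $\cE=\Omega(T)$ by \eqref{eq:sandwich}, and Theorem~\ref{thm:lower} applies.

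Suppose that the condition holds, and fix $\alpha\in(0,1)$. Each $\bm u\in\cV-\cV$ samples a function $2k+b$ with $k\in\cK$ and $b$ bounded. These functions lie in a compact set. Take vectors that are feasible at $\lceil\alpha T\rceil$, with $T\to\infty$. Every limit point of the corresponding functions vanishes on $[0,\alpha]$, and therefore has integral zero. Thus $\omega(\lceil\alpha T\rceil)=o(T)$ and $\limsup\cE/T\le\alpha$. As $\alpha$ is arbitrary, Corollary~\ref{cor} gives the claim.

\medskip\noindent(b) We use the Denjoy--Carleman theorem \citep[Theorems 1.3.5 and 1.3.8]{Hor} in the following form. If the series diverges, a function with $\|k^{(j)}\|_\infty\le CM_j$ for all $j$ that vanishes on an interval is zero. If the series converges, every interval supports a nonzero, nonnegative function with such bounds.

In the first case, apply this to $k-k(0)$ to see that the condition in (a) holds. In the second case, a small multiple of a function supported in $[1/2,1]$ violates the condition.

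\medskip\noindent(c) Let $\alpha=\exp(-\sqrt{\log T})$ and $n=\lceil\alpha T\rceil$. For $d=\lceil\sqrt{\log T}\rceil$, the profile $(t/3T)^d$ is feasible at $n$. By \eqref{eq:sandwich}, $\cE\ge\alpha T3^{-d}/(d+1)$.

Conversely, a vector that is feasible at $n$ samples a function $u$ that is analytic and bounded by $5$ on $\{|z|<3\}$. This function is $O(1)$-Lipschitz on $[0,1]$. So $\sum_{t<n}u(t/T)^2\le1$ implies $|u|=O(T^{-1/3})$ on $[0,\alpha]$.

Now let $d=\lfloor\sqrt{\log T}/6\rfloor$, and interpolate $u$ at the points $i\alpha/d$ for $0\le i\le d$. On $[0,1]$, the absolute values of the Lagrange basis polynomials sum to at most $(2d/\alpha)^d/d!\le(2e/\alpha)^d=T^{1/6+o(1)}$. Hermite's integral formula on $|z|=5/2$ bounds the interpolation error by $O(2^{-d})$. Hence $|u|=O(2^{-d})$ on $[0,1]$, and $\cE\le\max\{n,\omega(n)\}=T\exp(-\Omega(\sqrt{\log T}))$. The logarithmic factor in \eqref{eq:main} is absorbed in the exponent. \qed

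\section{Proof of Proposition \ref{prop:adaptive}}

We run Algorithm~\ref{alg:fp} with $\Gamma=G\sqrt T$, so that $M=O(m\log T)$.

For $\Xi_{\rm past}(W)$, use one block and the forecast $\hat H_1=\sum_{t\le0}h_t$. Lemma~\ref{lem:noise} gives $\E\epsilon_1\le CG(\sqrt T+W)$. The claim follows from Theorems~\ref{thm:path} and~\ref{thm:rates}.

For $\Xi_{\rm tr}(d,W)$, we may assume that $T$ is large in terms of $d$. Let $n_j=2^{j-1}$, and let $J$ be the first index with $C_dn_J/T>1/2$. Set $\lambda_j=C_dn_j/T$ for $j<J$. These shares sum to at most $1$.

For each $w$, the map $t\mapsto\cQ_t\Delta_w$ is a polynomial that is nonnegative at $t=1,\dots,T$. By \eqref{eq:poly} with $k=T$, its sum over $I_j$ is at most $\lambda_j$ times its total. Passing from $\cQ$ to $\cP$ and using Lemma~\ref{lem:noise}, we get $\E\delta_j\le CG(\sqrt T+W)$.

Suppose that $n_j\ge d+2$. By \eqref{eq:poly} and the Hahn--Banach theorem, there are weights with $\|\bm a\|_\infty\lesssim(T/n_j)^{d+1}$ such that $\sum_{t<n_j}a_t\phi(t)=\sum_{t=1}^T\phi(t)$ for all $\phi$ of degree at most $d$. Let $\hat H_j$ be $\sum_{t<n_j}a_th_t$ truncated to $[0,T]$. Lemma~\ref{lem:noise} gives
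\[
\E[\lambda_j\epsilon_j]\lesssim G\,(T/n_j)^d(\sqrt{n_j}+W).
\]
For $n_j<d+2$, take $\hat H_j=0$. None of these choices depends on $W$.

In Theorem~\ref{thm:path}, we bound each summand with $j<J$ by the smaller of these estimates and $G|I_j|=Gn_j$. The last summand has expectation $O(G(\sqrt T+W))$. By \eqref{eq:trend} and Theorem~\ref{thm:rates}, every summand contributes $O(G\cE)$. There are $O(\log T)$ summands, which proves the claim. \qed

\end{document}
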